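\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\bef}{\mathrm{before}}
\newcommand{\aft}{\mathrm{after}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Split}{\textsc{Split}}

\title{Min-max Ranking for Multiple Agents with Individual Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In min-max ranking, $k$ agents share one permutation of $n$ elements, and the largest weighted waiting time of an agent is to be minimized. Polylogarithmic approximations are known when all agents measure time in the same way. When each agent has her own clock, the problem contains single-machine scheduling with scenarios. That problem has been known since 2008 to be hard to approximate within $\log^{1-\gamma}n$ for every $\gamma>0$, and to our knowledge all upper bounds have been polynomial.

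We give a polylogarithmic approximation in quasi-polynomial time, and an $O((nk)^{\gamma})$-approximation in polynomial time for every fixed $\gamma>0$. Both hold even when each agent's clock and waiting weight are arbitrary monotone submodular functions. They also hold for min-max feedback arc set. In contrast, if a goal can be met by either of two elements, individual clocks make the problem NP-hard to approximate within $2^{\log^{1-\gamma}(n+k)}$.
\end{abstract}

\section{Introduction}

Chen, Im, Moseley, Xu and Zhang \cite{CIMXZ} introduced min-max submodular ranking for multiple agents (SRMA). Each of $k$ agents owns a weighted collection of monotone submodular functions on a common ground set. A permutation covers a function at the first time its prefix reaches the function's maximum value. The objective is the largest total weighted cover time of an agent. They obtained a ratio whose dependence on $k$ is only logarithmic.

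In SRMA, an element takes one unit of time for everybody. This assumption is what lets an algorithm serve many agents together: if $\log k$ permutations are interleaved, nobody is slowed down by more than a factor of $\log k$. Yet the groups to whom a ranking should be fair often differ in what an element costs them. A medical test can be routine for one group of patients and burdensome for another. An element that one agent wants first may then be the one that another agent cannot afford to wait for, and interleaving gives no guarantee.

This paper asks whether a fair ranking can still be found when \emph{every agent has her own clock}.

\subsection{Problem Definition}

An instance $I$ of \emph{min-max ranking with individual clocks} (RIC) has a ground set $U=[n]$, with $n\ge2$, and $k$ agents. Agent $i$ has two monotone submodular functions $c_i,w_i:2^U\to\mathbb Z_{\ge0}$ with $c_i(\emptyset)=w_i(\emptyset)=0$. Her \emph{clock} $c_i(S)$ is the time it takes her to go through $S$. Her \emph{waiting weight} $w_i(R)$ is the weight that remains unserved while the elements of $R$ are outstanding. For a permutation $\pi$, let $\pi_t$ be the set of its first $t$ elements, and define
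\begin{equation}\label{eq:cost}
\cost_i(\pi)=\sum_{t=1}^n c_i(\pi_t)\cdot\big(w_i(U\setminus\pi_{t-1})-w_i(U\setminus\pi_t)\big).
\end{equation}
We want to minimize $\max_i\cost_i(\pi)$, and $\opt$ denotes the minimum.

The functions are given by value oracles. Let $|I|$ be $n+k$ plus the largest bit length of a value. Agents with $c_i\equiv0$ can be ignored. Let $\Delta$ be the largest ratio between two positive singleton values of the same clock. Our bounds use the parameter
\[
N:=k\cdot\min\big\{\lceil\log_2(2n\Delta)\rceil,\ n\lceil\log_2(2n)\rceil\big\}.
\]
Thus $N=O(kn\log n)$ always, and $N=O(k\log n)$ for polynomially bounded clocks.

\subsection{Applications}

\paragraph{Single-Machine Scheduling with Scenarios.}
Suppose that $c_i$ and $w_i$ are additive. Then \eqref{eq:cost} is the total weighted completion time under the processing times and weights of scenario $i$. RIC becomes the robust scheduling problem of Mastrolilli, Mutsanas and Svensson \cite{MMS}.

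\paragraph{Ranking with Group-Dependent Costs.}
Suppose that each function of an SRMA agent has a unique minimal covering set, as additive functions do. For example, a diagnosis may require a fixed panel of tests. Let $w_i(R)$ be the total weight of her functions whose covering set meets $R$. This is a coverage function, and \eqref{eq:cost} is her weighted cover time on her own clock. A submodular clock can express that several tests share one preparation.

\paragraph{Submodular Search in an Uncertain Environment.}
For $k=1$, RIC is the submodular search problem \cite{Pis,FLV}, with submodular cost $c_1(S)$ and supermodular gain $w_1(U)-w_1(U\setminus S)$. General $k$ asks for one search order that performs well in each of $k$ possible environments.

\subsection{Our Contributions}

Our main result is a trade-off between approximation ratio and running time.

\begin{theorem}\label{thm:main}
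For every integer $h$ with $1\le h\le\lceil\log_2N\rceil$, RIC has a randomized algorithm that always achieves ratio $O(N^{6/h}\log^{34}N)$ and has expected running time $N^{O(h)}\poly(|I|)$.
\end{theorem}

A constant $h$ gives ratio $O(N^\gamma)$ in polynomial time, for any fixed $\gamma>0$. The choice $h=\lceil\log_2N\rceil$ gives a polylogarithmic ratio in quasi-polynomial time. For polynomially bounded clocks, this ratio is polynomial in $\log k+\log\log n$, and the time is polynomial as long as $k\le2^{O(\sqrt{\log n})}$. We have not optimized the exponents.

To our knowledge, no subpolynomial ratio was known even for scheduling with scenarios. That special case has no $O(\log^{1-\gamma}n)$-approximation for any $\gamma>0$, unless NP has quasi-polynomial algorithms \cite{MMS}. So for quasi-polynomial time, the upper and lower bounds are now both powers of a logarithm.

The same method handles arbitrary pairwise costs, that is, min-max feedback arc set (Theorem~\ref{thm:fas}). RIC has more general clocks than SRMA, but it does not include all of the goals that SRMA allows. Theorem~\ref{thm:hard} shows that some such restriction is necessary: the guarantee cannot extend to functions with two minimal covering sets.

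The algorithm inserts \emph{checkpoints} into the permutation and sorts them using a lift-and-project relaxation. To separate a set $A$ of checkpoints from a set $B$, it conditions separately on each event ``$a$ precedes $b$'', for $a\in A$ and $b\in B$. It combines the recursive answers $S_{ab}$ into $\bigcup_a\bigcap_bS_{ab}$. Conditioning can inflate the fractional cost of a checkpoint by a factor of $1/\sigma$, for a small parameter $\sigma$. With suitable random shifts, however, a checkpoint matters to only about $\sigma$ recursive calls in expectation, regardless of the number of pairs. So the instance shrinks while its expected cost stays almost unchanged. Every conditioned solution also obeys all budgets, which gives concentration for all agents together.

\subsection{Related Works}

\paragraph{Ranking and Scheduling.}
Submodular ranking is due to Azar and Gamzu \cite{AG}. For SRMA, Chen et al.\ \cite{CIMXZ} proved the ratio $O(\ln(1/\epsilon)\log(\min\{n,W\})\log k)$, where $\epsilon$ is the least positive marginal value and $W$ is the largest total weight of an agent. Single-agent RIC has a $2$-approximation \cite{Pis,FLV}, and so does unweighted scheduling with scenarios \cite{MMS}. When both weights and processing times vary, one can add up the scenarios and apply the feedback arc set algorithm of \cite{Sey,ENSS}. This gives ratio $O(k\log n\log\log n)$.

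\paragraph{Min-max Optimization.}
The closest result in spirit is the quasi-polynomial $O(\log n\log k)$-approximation for robust $s$-$t$ path by Li, Xu and Zhang \cite{LXZ}. From that work, and from hierarchy rounding for directed Steiner tree \cite{Rot}, we take the idea of enforcing budgets under conditioning along a recursion of logarithmic depth. A path breaks into two subproblems once a midpoint is chosen. The two halves of a ranking have no such small interface, and the union of intersections above is our substitute for it.

\paragraph{Rounding Tools.}
Our relaxation is a weak form of lift-and-project \cite{LS,BCC}. It uses the Lov\'asz extension \cite{Lov} at each checkpoint, much as Chekuri et al.\ \cite{CKRV} do at the nodes of a polymatroidal network. Exponential shifts and Proposition~\ref{pro:ties} come from \cite{MPX,MPVX}. Lemma~\ref{lem:sep} is a standard region-growing argument in the style of \cite{LR}.

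\section{Warm-up: Lotteries over Rankings Are Too Optimistic}

For generalized min-sum set cover, Chen et al.\ \cite{CIMXZ} construct a random permutation that is good for each agent in expectation, and interleave $O(\log k)$ samples. With individual clocks, no method can convert such a lottery into one comparably good permutation.

\begin{theorem}\label{thm:gap}
For every $k\ge2$, there is an instance with additive functions and singleton values in $\{0,1\}$ for which $\opt\ge k^2$, while some random permutation gives each agent expected cost $4k$.
\end{theorem}

\begin{proof}
Take disjoint groups $G_1,\dots,G_k$ of $2k$ elements each, with indices modulo $k$. Set $c_i(S)=|S\cap G_{i+1}|$ and $w_i(R)=|R\cap G_i|$. Agent $i$ pays for each pair in which an element of $G_{i+1}$ precedes an element of $G_i$.

In any permutation, let $G_{i+1}$ be the first group to have $k$ elements placed. At that moment more than $k$ elements of $G_i$ remain, so agent $i$ pays at least $k^2$. On the other hand, list the groups in cyclic order from a uniformly random start. Exactly one uniformly random agent pays anything, and she pays $4k^2$.
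\end{proof}

Hence the natural LP over pairwise order variables has gap at least $k/4$. Removing expensive pairs does not help, as no pair costs an agent more than $1$. The lottery overcharges each agent on a rare event, so we will impose the budgets conditionally on such events too.

\section{Checkpoint Sorting for RIC}\label{sec:alg}

\paragraph{Checkpoints.}
A \emph{checkpoint instance} consists of $U$, a set $V$ of $N\ge2$ checkpoints, and $K$ constraints. An \emph{arrangement} is a linear order of $U\cup V$. It divides $U$ into sets $\bef(v)$ and $\aft(v)$ at each checkpoint $v$. Constraint $j\in[K]$ reads
\begin{equation}\label{eq:con}
\sum_{v\in V}\Big(P_{jv}(\bef(v))+Q_{jv}(\aft(v))\Big)\le\Gamma_j .
\end{equation}
Here $\Gamma_j\in\mathbb Z_{\ge0}$, and $P_{jv},Q_{jv}:2^U\to\mathbb Z_{\ge0}$ are monotone submodular and vanish on $\emptyset$. An arrangement is \emph{$\alpha$-feasible} if it satisfies all constraints with $\alpha\Gamma_j$ in place of $\Gamma_j$.

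Given an RIC instance and an integer target $T$, we build a checkpoint instance $J(T)$. For agent $i$, let $s_1<\dots<s_m$ be the powers of two in $\bigcup_{e\in U}[c_i(\{e\}),2n\,c_i(\{e\}))$, and let $s_0=0$. Give her checkpoints $v_0,\dots,v_{m-1}$ and the constraints
\begin{equation}\label{eq:red}
c_i(\bef(v_\ell))\le s_\ell\quad(0\le\ell<m),\qquad\qquad
\sum_{\ell=0}^{m-1}s_{\ell+1}\,w_i(\aft(v_\ell))\le4T .
\end{equation}
This creates at most $N$ checkpoints and $K\le2N$ constraints. Add dummy checkpoints to make $|V|=N$.

\paragraph{The Relaxation.}
The Lov\'asz extension of a function $P$ as above is $\widehat P(z)=\int_0^\infty P(\{e:z_e\ge s\})\,ds$, for $z\in\mathbb R^U_{\ge0}$. It is monotone and positively homogeneous, and it agrees with $P$ on indicator vectors. For every $\theta>0$,
\begin{equation}\label{eq:markov}
P(\{e:z_e\ge\theta\})\le\widehat P(z)/\theta .
\end{equation}
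Think of $d(x,x')$ as the probability that $x$ precedes $x'$, where $x,x'\in U\cup V$. Define
\[
\load_{jv}(d):=\widehat P_{jv}\big((d(e,v))_{e\in U}\big)+\widehat Q_{jv}\big((d(v,e))_{e\in U}\big).
\]

A \emph{word} $\omega$ is a sequence of at most $h$ ordered pairs of distinct checkpoints. It stands for the event that each of these pairs appears in the stated order. We write $\varnothing$ for the empty word, and $\omega ab$ for $\omega$ followed by the pair $(a,b)$. For each word, the program $\mathrm{LP}_h$ has nonnegative variables $y_\omega$ and $D_\omega(x,x')$, with $y_\varnothing=1$ and $D_\omega(x,x)=0$. Its constraints are
\begin{align}
D_\omega(x,x')+D_\omega(x',x)&=y_\omega &&\forall x\ne x',\nonumber\\
D_\omega(x,x')+D_\omega(x',x'')&\ge D_\omega(x,x'')&&\forall x,x',x'',\nonumber\\
\textstyle\sum_{v\in V}\load_{jv}(D_\omega)&\le y_\omega\Gamma_j&&\forall j\in[K],\label{eq:lpload}\\
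y_{\omega ab}=D_{\omega ab}(a,b)&=D_\omega(a,b)&&\forall a\ne b\in V,\ |\omega|<h,\nonumber\\
D_{\omega ab}&\le D_\omega\ \text{ entrywise}&&\forall a\ne b\in V,\ |\omega|<h.\nonumber
\end{align}

\begin{fact}\label{fac:lp}
If a $1$-feasible arrangement exists, then $\mathrm{LP}_h$ is feasible. The program can be solved in time $N^{O(h)}$ times a polynomial in the input size.
\end{fact}

\begin{proof}
Let $d^*(x,x')$ indicate that $x$ strictly precedes $x'$ in the arrangement. Take $y_\omega=\prod_{(a,b)\in\omega}d^*(a,b)$ and $D_\omega=y_\omega d^*$.

There are $O(N^{2h})$ words. The Lov\'asz extension of a submodular function is a maximum of linear functions whose coefficients are marginal values, and sorting the coordinates finds a maximizer \cite{Lov}. This gives a separation oracle for \eqref{eq:lpload}, so the ellipsoid method applies \cite{GLS}.
\end{proof}

Fix a solution, and put $d_\omega=D_\omega/y_\omega$ whenever $y_\omega>0$. Each $d_\omega$ satisfies the triangle inequality, has $d_\omega(x,x')+d_\omega(x',x)=1$ for $x\ne x'$, and obeys
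\begin{equation}\label{eq:budget}
\textstyle\sum_{v\in V}\load_{jv}(d_\omega)\le\Gamma_j\qquad\forall j\in[K].
\end{equation}
If $|\omega|<h$ and $d_\omega(a,b)\ge\sigma>0$, then $y_{\omega ab}>0$ and
\begin{equation}\label{eq:cond}
d_{\omega ab}(a,b)=1,\qquad d_{\omega ab}\le d_\omega/\sigma .
\end{equation}

\paragraph{The Rounding.}
We use the parameters
\[
\eta=\frac1{20h},\quad L=\Big\lceil\log_2\frac{2N^2}{\eta}\Big\rceil,\quad
\sigma=\frac{\eta^2}{6L\lceil N^{1/h}\rceil},\quad
\delta=\eta\sigma,\quad\tau=\sigma+2\delta,\quad\theta=\frac{\delta\sigma}2 .
\]
Note that $\sigma\le\eta$, $\tau\le2\sigma$ and $\sigma\le N^{-1/h}/(2400L)$.

Each checkpoint $v$ accumulates a set $E_v$ of elements that it permits before itself, and a set $F_v$ of elements that it permits after itself. An ordered pair $(u,v)$ of checkpoints is \emph{settled} if $F_u\cup E_v=U$. We look for an order of $V$ in which $(u,v)$ is settled whenever $u$ precedes or equals $v$. The elements can then be inserted without violating any permission.

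The procedure $\Split(\omega,X,A,B)$ in Algorithm~\ref{alg:split} receives a set $X\subseteq V$ of \emph{active} checkpoints and subsets $A,B\subseteq X$ such that
\begin{equation}\label{eq:pre}
d_\omega(a,b)\ge\sigma\qquad\forall a\in A,\ b\in B .
\end{equation}
In particular, $A$ and $B$ are disjoint. It returns the part of $X$ that should come first. The \emph{depth} of the call is $|\omega|$. Given shifts $\xi_u\ge0$ for $u\in A\cup B$, define for $v\in X$
\[
\phi_{ab}(v)=d_{\omega ab}(a,v)-\xi_a+\xi_b,\qquad
\phi_a(v)=\max_{b\in B}\phi_{ab}(v),\qquad
\Phi(v)=\min_{a\in A}\phi_a(v).
\]
A pair $(a,b)\in A\times B$ is \emph{near} $v$ if $\phi_{ab}(v)>\phi_a(v)-\tau$ and $\phi_a(v)<\Phi(v)+\tau$. The shifts are \emph{good} if all of them are at most $\eta$ and each $v\in X$ has at most $L^2$ near pairs.\footnote{We assume exact sampling from continuous distributions. The samples are used only in comparisons, so their digits can be generated on demand.}

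\begin{algorithm}[ht]
\caption{$\Split(\omega,X,A,B)$}\label{alg:split}
\begin{algorithmic}[1]
\STATE If $B=\emptyset$, return $X$. Otherwise, if $A=\emptyset$ or $|\omega|=h$, return $A$.\label{line:base}
\STATE For each $v\in X$, add $\{e\in U:d_\omega(e,v)\ge\theta\}$ to $E_v$ and $\{e\in U:d_\omega(v,e)\ge\theta\}$ to $F_v$.\label{line:permit}
\STATE Draw independent exponential shifts of rate $L/\eta$. Redraw all of them until they are good.
\STATE Draw $\rho$ uniformly from $[\eta,1-2\eta]$.
\FORALL{$(a,b)\in A\times B$}
\STATE $X_{ab}\leftarrow\{v\in X:\ \phi_a(v)<\rho+\sigma+\delta,\ \ \phi_{ab}(v)>\rho-\delta,\ \ \Phi(v)>\rho-\delta\}$.
\STATE $A_{ab}\leftarrow\{v\in X:\phi_{ab}(v)\le\rho\}$; \ $B_{ab}\leftarrow\{v\in X:\phi_{ab}(v)\ge\rho+\sigma\}$.
\STATE $S_{ab}\leftarrow A_{ab}\cup\Split(\omega ab,\ X_{ab},\ A_{ab}\cap X_{ab},\ B_{ab}\cap X_{ab})$.
\ENDFOR
\RETURN $\bigcup_{a\in A}\bigcap_{b\in B}S_{ab}$.
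\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sort} sorts $V$ by repeated splitting. We call one iteration of its loop a \emph{round}.

\begin{algorithm}[ht]
\caption{Checkpoint Sorting}\label{alg:sort}
\begin{algorithmic}[1]
\REQUIRE A checkpoint instance and a solution of $\mathrm{LP}_h$.
\ENSURE An arrangement.
\STATE Set all $E_v$ and $F_v$ to $\emptyset$. Start with a list whose only part is $V$.
\WHILE{some part has at least two checkpoints}
\STATE For every such part $X$, obtain $A,B$ from Lemma~\ref{lem:sep}, compute $S\leftarrow\Split(\varnothing,X,A,B)$, and replace $X$ by $S$ followed by $X\setminus S$.
\ENDWHILE
\STATE Place each $e\in U$ in the gap just before the first checkpoint $u$ with $e\notin F_u$, or after all checkpoints if there is none. Order each gap arbitrarily.\label{line:insert}
\end{algorithmic}
\end{algorithm}

\section{Analysis}

The core of the analysis is the following theorem. Put $\lambda=\lceil\ln(24KLh)\rceil$.

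\begin{theorem}\label{thm:round}
Let $1\le h\le\lceil\log_2N\rceil$. Given a solution of $\mathrm{LP}_h$, Algorithm~\ref{alg:sort} returns an $\alpha$-feasible arrangement with probability at least $1/2$, where
\[
\alpha=\frac{24h^2L^3\lambda}{\eta^2\sigma^3}=O\big(N^{3/h}\log^{16}N\cdot\log(KN)\big).
\]
Its expected running time is $N^{O(h)}$ times a polynomial in the input size.
\end{theorem}

We first derive Theorem~\ref{thm:main} from Theorem~\ref{thm:round}. This needs the correctness of the reduction.

\begin{lemma}\label{lem:red}
If $T\ge\opt$, then $J(T)$ has a $1$-feasible arrangement. For any $T$ and any $\alpha\ge1$, deleting the checkpoints from an $\alpha$-feasible arrangement of $J(T)$ leaves a permutation of cost at most $4\alpha^2T$.
\end{lemma}

\begin{proof}
Fix agent $i$ and use the notation of \eqref{eq:red}. Suppose that $c_i(S)>0$, and let $e\in S$ have the largest singleton value. Then $c_i(\{e\})\le c_i(S)\le n\,c_i(\{e\})$, so some $s_\ell$ lies in $[c_i(S),2c_i(S))$. In particular, $s_m\ge c_i(U)$.

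For an arrangement that induces $\pi$, put $g_t=w_i(U\setminus\pi_{t-1})-w_i(U\setminus\pi_t)\ge0$. Telescoping gives
\begin{equation}\label{eq:tel}
\sum_{\ell<m}s_{\ell+1}\,w_i(\aft(v_\ell))=\sum_{t=1}^n g_tC_t,
\qquad\text{where } C_t:=\sum_{\ell<m:\ \pi(t)\in\aft(v_\ell)}s_{\ell+1}.
\end{equation}

For the first claim, take an optimal $\pi$ and insert $v_\ell$ after the longest prefix whose clock value is at most $s_\ell$. Then $\pi(t)\in\aft(v_\ell)$ exactly when $s_\ell<c_i(\pi_t)$. So $C_t$ is a sum of distinct powers of two, each below $2c_i(\pi_t)$. Hence $C_t\le4c_i(\pi_t)$, and \eqref{eq:tel} is at most $4T$.

For the second claim, fix $t$. Let $\ell$ be the least index with $\pi(t)\in\bef(v_\ell)$, or $\ell=m$ if there is none. Then $c_i(\pi_t)\le\alpha s_\ell$. Also $s_\ell\le C_t$, since either $\ell=0$ or $\pi(t)\in\aft(v_{\ell-1})$. Therefore $\cost_i(\pi)\le\alpha\sum_tg_tC_t\le4\alpha^2T$.
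\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use binary search to find the least integer $T\ge0$ for which $\mathrm{LP}_h$ of $J(T)$ is feasible. By Lemma~\ref{lem:red} and Fact~\ref{fac:lp}, $T\le\opt\le\max_ic_i(U)w_i(U)$. Repeat Algorithm~\ref{alg:sort} until its output is $\alpha$-feasible, which takes at most two attempts in expectation. The resulting permutation costs at most $4\alpha^2\opt$. Since $K\le2N$, we have $\alpha^2=O(N^{6/h}\log^{34}N)$.
\end{proof}

Theorem~\ref{thm:round} rests on four lemmas. The first two show that the algorithm sorts correctly. A call to $\Split$ is \emph{truncated} if it has depth $h$ and both $A$ and $B$ are nonempty.

\begin{lemma}\label{lem:sep}
For every $X\subseteq V$ with $|X|\ge2$, one can find in polynomial time sets $A,B\subseteq X$, each of size at least $|X|/12$, such that $d_\varnothing(a,b)\ge\sigma$ for all $a\in A$ and $b\in B$.
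\end{lemma}

\begin{lemma}\label{lem:correct}
If a call satisfies \eqref{eq:pre}, then so do its recursive calls, and its output $S$ has $A\subseteq S\subseteq X\setminus B$. If neither this call nor any of its descendants is truncated, then all pairs in $S\times(X\setminus S)$ are settled when it returns.
\end{lemma}

By these two lemmas, a round cuts each nonsingleton part into pieces of at most $11/12$ of its size. So there are at most $\lceil12\ln N\rceil\le6L$ rounds.

The third lemma is the key one. It shows that the number of recursive calls in which a checkpoint stays active offsets the factor $1/\sigma$ in \eqref{eq:cond}.

\begin{lemma}\label{lem:key}
Consider a call that passes line~\ref{line:base} of Algorithm~\ref{alg:split}. Each draw of the shifts is good with probability at least $1-\eta$. For $v\in X$, the number $\mu(v)$ of pairs $(a,b)$ with $v\in X_{ab}$ satisfies
\[
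\mu(v)\le L^2\qquad\text{and}\qquad\E[\mu(v)]\le e^{8\eta}\sigma .
\]
\end{lemma}

The \emph{$j$-load} of a call with word $\omega$ and active set $X$ is $\sum_{v\in X}\load_{jv}(d_\omega)$.

\begin{lemma}\label{lem:load}
With probability at least $3/4$, the following holds for all $j\in[K]$ together. The total $j$-load of all calls of depth less than $h$, over all rounds, is at most $\theta\alpha\Gamma_j$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
In each round, the calls of depth $0$ have disjoint active sets. By Lemma~\ref{lem:key}, the expected total size of the active sets at depth $h$ in that round is at most
\[
N(e^{8\eta}\sigma)^h\le2N\sigma^h\le\frac1{1200L}.
\]
Summing over the rounds, some call is truncated with probability at most $1/200$. So with probability at least $1/2$, no call is truncated and the event of Lemma~\ref{lem:load} holds. Assume both.

If $u$ precedes $v$ in the final order, then a call of depth $0$ separated them, and $(u,v)$ is settled by Lemma~\ref{lem:correct}. Each pair $(v,v)$ is settled by the very first call, because $d_\varnothing(e,v)+d_\varnothing(v,e)=1\ge2\theta$ for all $e\in U$.

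Now consider an element $e$ placed in line~\ref{line:insert} of Algorithm~\ref{alg:sort}. Every checkpoint $v$ before $e$ has $e\in F_v$. If $u$ is the first checkpoint after $e$, then $e\notin F_u$. For every checkpoint $v$ after $e$, the pair $(u,v)$ is settled, so $e\in E_v$. Thus $\bef(v)\subseteq E_v$ and $\aft(v)\subseteq F_v$ for all $v$. By monotonicity, the left side of \eqref{eq:con} is at most
\begin{align*}
\sum_{v\in V}\big(P_{jv}(E_v)+Q_{jv}(F_v)\big)
&\le\frac1\theta\sum_{\substack{\text{calls }(\omega,X,A,B)\\|\omega|<h}}\ \sum_{v\in X}\load_{jv}(d_\omega)
\tag*{[Subadditivity and \eqref{eq:markov}]}\\
&\le\alpha\Gamma_j.\tag*{[Lemma~\ref{lem:load}]}
\end{align*}
There are $N^{O(h)}$ calls, and each draws its shifts at most twice in expectation. Finally, $\alpha=O(h^{10}L^6\lambda N^{3/h})$, where $h$ and $L$ are $O(\log N)$.
\end{proof}

It remains to prove the four lemmas.

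\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Write $d=d_\varnothing$ and start with $Y=X$. While $Y\ne\emptyset$, pick $x\in Y$. Consider the out-balls $\{v\in Y:d(x,v)\le r\}$ and the in-balls $\{v\in Y:d(v,x)\le r\}$. At radius $1/3$, the two balls share only $x$. So one of them has at most $\lfloor(|X|+1)/2\rfloor\le2|X|/3$ points. Let $O(r)$ denote the balls of that kind.

Since $\lfloor1/(3\sigma)\rfloor\ge800L>\log_{6/5}N$, there is a multiple $r\ge0$ of $\sigma$ with $r+\sigma\le1/3$ and $|O(r+\sigma)|\le\frac65|O(r)|$. Make $O(r)$ a \emph{block} and delete $O(r+\sigma)$ from $Y$. An out-ball is placed before all future blocks, and an in-ball after all future blocks.

Suppose that $u$ lies in an earlier block than $v$. Apply the triangle inequality at the center of whichever of the two blocks was created first. It gives $d(u,v)\ge\sigma$.

The blocks contain at least $5|X|/6$ points in total. Let $A$ be the union of the shortest initial sequence of blocks with at least $|X|/12$ points, and let $B$ be the union of the other blocks. Then $|A|\le|X|/12+2|X|/3=3|X|/4$, so $|B|\ge|X|/12$.
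\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
We use induction on $h-|\omega|$. For a call that returns in line~\ref{line:base}, the inclusions are immediate. Unless it is truncated, $S\times(X\setminus S)$ is empty.

Consider any other call. The triangle inequality and \eqref{eq:cond} give, for all $u,v\in X$,
\begin{equation}\label{eq:lip}
\phi_{ab}(v)-\phi_{ab}(u)\le d_{\omega ab}(u,v)\le d_\omega(u,v)/\sigma .
\end{equation}
For $u\in A_{ab}$ and $v\in B_{ab}$, the first inequality yields $d_{\omega ab}(u,v)\ge\sigma$. So the recursive calls satisfy \eqref{eq:pre}. By induction,
\begin{equation}\label{eq:sand}
A_{ab}\subseteq S_{ab}\subseteq X\setminus B_{ab},
\end{equation}
and $S_{ab}\cap X_{ab}$ is the output of the recursive call for $(a,b)$.

All shifts lie in $[0,\eta]$. Hence every pair $(a,b)$ has $\phi_{ab}(a)\le\eta\le\rho$ and $\phi_{ab}(b)\ge1-\eta\ge\rho+\sigma$. So $a\in S_{ab}$ and $b\notin S_{ab}$, which proves $A\subseteq S\subseteq X\setminus B$.

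Now let $u\in S$ and $v\in X\setminus S$. Suppose first that $d_\omega(u,v)\ge2\theta$. Every element $e$ then has $d_\omega(u,e)\ge\theta$ or $d_\omega(e,v)\ge\theta$, so line~\ref{line:permit} settles $(u,v)$.

Suppose instead that $d_\omega(u,v)<2\theta=\delta\sigma$. By \eqref{eq:lip}, each $\phi_{ab}$ increases by at most $\delta$ from $u$ to $v$. Maxima and minima preserve this property, so it also holds for each $\phi_a$ and for $\Phi$. Choose $a$ with $u\in\bigcap_{b'}S_{ab'}$. As $v\notin S$, every $a'\in A$ has some $b'$ with $v\notin S_{a'b'}$. In particular, choose $b$ with $v\notin S_{ab}$. From \eqref{eq:sand} we get
\[
\phi_a(u)<\rho+\sigma,\qquad\phi_{ab}(v)>\rho,\qquad\Phi(v)>\rho .
\]
The bound on the increase from $u$ to $v$ then gives
\[
\phi_a(v)<\rho+\sigma+\delta,\qquad\phi_{ab}(u)>\rho-\delta,\qquad\Phi(u)>\rho-\delta .
\]
So $u$ and $v$ both belong to $X_{ab}$. Since $u\in S_{ab}$ and $v\notin S_{ab}$, the recursive call for $(a,b)$ settles $(u,v)$ by induction.
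\end{proof}

The proof of the key lemma uses a known property of exponential shifts. We include its short proof.

\begin{proposition}[\cite{MPX,MPVX}]\label{pro:ties}
Let $z_1,\dots,z_q$ be reals, and let $\xi_1,\dots,\xi_q$ be independent exponentials of rate $\beta$. The probability that more than $L$ of the values $z_l+\xi_l$ lie within $\tau$ of their maximum is at most $(\beta\tau)^L$.
\end{proposition}

\begin{proof}
We may assume $q>L$. Condition on the set of indices of the $L$ largest values and on all the other values. Let $y$ be the largest of those other values. By memorylessness, the top $L$ values are independent, and the one with index $l$ is $\max\{z_l,y\}$ plus an exponential of rate $\beta$. The event requires all of them to be at most $y+\tau$. This has probability at most $(1-e^{-\beta\tau})^L\le(\beta\tau)^L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
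Let $\beta=L/\eta$, so that $3\beta\tau\le6L\sigma/\eta\le\eta$. We first study one unconditioned draw of the shifts.

Each of the at most $N$ shifts exceeds $\eta$ with probability $e^{-L}\le2^{-L}$. Fix $v\in X$. For each $a$, apply Proposition~\ref{pro:ties} to the values $\phi_{ab}(v)$, $b\in B$, with $\xi_a$ fixed. Apply it once more to the values $-\phi_a(v)$, $a\in A$, with the shifts on $B$ fixed. These are at most $N$ bad events, each of probability at most $2^{-L}$. If none occurs, then $v$ has at most $L^2$ near pairs. So the draw fails to be good with probability at most $(N+N^2)2^{-L}\le\eta$.

Next we bound the expected number of near pairs. Fix $v$ and omit it from the notation. Say that $(a,b)$ \emph{wins} if $\phi_{ab}>\phi_{ab'}$ for all $b'\ne b$ and $\phi_a<\phi_{a'}$ for all $a'\ne a$. At most one pair wins.

Suppose that $(a,b)$ is near. Increase $\xi_a$ by $2\tau$ and $\xi_b$ by $\tau$, and mark the new values with a tilde. For $b'\ne b$,
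\[
\tilde\phi_{ab}=\phi_{ab}-\tau>\phi_a-2\tau\ge\tilde\phi_{ab'} .
\]
Consequently, for $a'\ne a$,
\[
\tilde\phi_a=\phi_{ab}-\tau\le\phi_a-\tau<\Phi\le\phi_{a'}\le\tilde\phi_{a'} .
\]
So $(a,b)$ now wins. This translation multiplies the joint density of the shifts by $e^{-3\beta\tau}\ge e^{-\eta}$. Hence $\Pr[(a,b)\text{ is near}]\le e^\eta\Pr[(a,b)\text{ wins}]$. Summing over all pairs, the expected number of near pairs is at most $e^\eta$. Conditioned on a good draw, it is at most $e^\eta/(1-\eta)$.

Finally, $v\in X_{ab}$ exactly when
\[
\phi_a-\sigma-\delta<\rho<\min\{\phi_{ab},\Phi\}+\delta .
\]
This interval has length at most $\tau$, and it is empty unless $(a,b)$ is near. Thus $\mu(v)\le L^2$. Since $\rho$ is independent of the shifts and $\eta\le1/20$,
\[
\E[\mu(v)]\le\frac{\tau}{1-3\eta}\cdot\frac{e^\eta}{1-\eta}
=\frac{(1+2\eta)e^\eta}{(1-3\eta)(1-\eta)}\,\sigma\le e^{8\eta}\sigma .\qedhere
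\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:load}]
We use the following Chernoff bound. If $Z_1,Z_2,\dots\in[0,M]$ are independent and their means sum to at most $\nu$, then
\begin{equation}\label{eq:chernoff}
\Pr\Big[\sum_lZ_l>(1+\eta)\nu+\lambda M/\eta\Big]\le e^{-\lambda}.
\end{equation}
It follows from Markov's inequality and $\E\exp(\eta\sum_lZ_l/M)\le\exp((e^\eta-1)\nu/M)\le\exp(\eta(1+\eta)\nu/M)$.

Fix $j$. If $\Gamma_j=0$, then all $j$-loads vanish by \eqref{eq:budget}, so assume $\Gamma_j>0$. Fix a round, and let $W_q$ be the total $j$-load of its calls of depth $q$. The calls of depth $0$ all use $d_\varnothing$ and have disjoint active sets, so $W_0\le\Gamma_j$.

The arguments of a call depend only on earlier rounds and on the random choices of its ancestors. Condition on the earlier rounds and on all choices at depths less than $q$, where $q<h$. The calls of depth $q$ are then fixed, and they make independent choices. For one such call $(\omega,X,A,B)$, let $Z$ be the total $j$-load of its children. If it returns in line~\ref{line:base}, then $Z=0$. Otherwise, since loads are monotone and homogeneous, \eqref{eq:cond} gives
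\[
Z=\sum_{(a,b)}\sum_{v\in X_{ab}}\load_{jv}(d_{\omega ab})\le\frac1\sigma\sum_{v\in X}\mu(v)\,\load_{jv}(d_\omega).
\]
By Lemma~\ref{lem:key}, $\E[Z]$ is at most $e^{8\eta}$ times the $j$-load of the call. By Lemma~\ref{lem:key} and \eqref{eq:budget}, $Z\le L^2\Gamma_j/\sigma$. This last step is where the budgets are needed under conditioning.

Put $H=\lambda L^2\Gamma_j/(\eta\sigma)\ge\Gamma_j$. By \eqref{eq:chernoff}, with probability at least $1-e^{-\lambda}$,
\[
W_{q+1}\le e^{9\eta}W_q+H .
\]
There are at most $K\cdot6L\cdot h$ choices of a constraint, a round and a depth. So all of these inequalities hold with probability at least $3/4$. In that case, every $q<h$ has $W_q\le e^{9\eta h}(q+1)H\le2hH$. The sum over all rounds and all depths less than $h$ is at most $12h^2LH=\theta\alpha\Gamma_j$.
\end{proof}

\section{Inapproximability for General Goals and Approximation for Pairwise Costs}

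\subsection{Inapproximability Results}

In \emph{SRMA with individual clocks}, agents have arbitrary monotone submodular functions to cover, as in \cite{CIMXZ}. The cover time of a function is its owner's clock value on the shortest prefix that covers it. We show that this problem is much harder than RIC.

We reduce from minimum monotone satisfying assignment. Given a formula of size $s$ over AND and OR, it asks for a satisfying assignment with the fewest true variables. For every fixed $\gamma>0$, this is NP-hard to approximate within $2^{\log^{1-\gamma}s}$ \cite{DS,ABMP}. The reduction uses the link between this problem and AND/OR precedence constraints found by Goldwasser and Motwani \cite{GM}.

\begin{theorem}\label{thm:hard}
For every fixed $\gamma>0$, SRMA with individual clocks is NP-hard to approximate within $2^{\log^{1-\gamma}(n+k)}$. This holds even if all clocks are additive and each agent has a single function, of weight $1$ and of the form $\min\{1,|S\cap R|\}$ with $|R|\le2$.
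\end{theorem}

\begin{proof}
Take a formula on $q$ variables. At a linear cost in size, we may assume that every gate has two inputs and that the output is a gate. The elements are the variables and the gates.

For an OR gate $g$, create one agent whose set $R$ consists of the inputs of $g$. For an AND gate $g$, create one agent per input, whose set $R$ is that input alone. The clocks of these agents charge $q$ for $g$ and nothing for other elements. A final agent has the output gate as her set $R$, and her clock charges $1$ per variable.

Given a satisfying assignment, list the true variables, the true gates, the false variables and the false gates, in that order. Within each group, put inputs before the gates they feed. All gate agents pay $0$, and the final agent pays the number of true variables.

Conversely, consider a permutation of cost $C$. If $C\ge q$, set all variables to true. Otherwise, every AND gate comes after both its inputs, and every OR gate comes after one of its inputs. Set to true the at most $C$ variables that precede the output gate. By induction along the permutation, every gate up to and including the output is true.

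So the two optima are equal. Since $n+k=O(s)$, the claim follows from the cited hardness with $\gamma/2$ in place of $\gamma$.
\end{proof}

\subsection{Approximation for Pairwise Costs}

In \emph{min-max feedback arc set}, agent $i$ pays an amount $p_i(e,e')\in\mathbb Z_{\ge0}$ whenever $e$ precedes $e'$. The objective is the largest total payment of an agent.

\begin{theorem}\label{thm:fas}
For every integer $h$ with $1\le h\le\lceil\log_2n\rceil$, min-max feedback arc set has an $O(n^{3/h}\log^{16}n\cdot\log(nk))$-approximation with expected running time $n^{O(h)}\poly(|I|)$.
\end{theorem}

\begin{proof}
Create a checkpoint $v_e$ for each element $e$. For a target $T$, impose
\[
\sum_{e\in U}|\aft(v_e)\cap\{e\}|\le0,\qquad\qquad
\sum_{e'\in U}\ \sum_{e\in\bef(v_{e'})\setminus\{e'\}}p_i(e,e')\le T\quad\forall i\in[k].
\]
If $T\ge\opt$, then placing each $v_e$ directly after $e$ in an optimal permutation is $1$-feasible. In an $\alpha$-feasible arrangement, each $e'$ precedes $v_{e'}$, and hence so does every element before $e'$. Every agent therefore pays at most $\alpha T$. Search for $T$ as in the proof of Theorem~\ref{thm:main}, and apply Theorem~\ref{thm:round} with $n$ checkpoints and $k+1$ constraints.
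\end{proof}

In scheduling with scenarios, the cost of scenario $i$ is a constant of at most $\opt$ plus the pairwise costs $p_i(e,e')=c_i(\{e\})\,w_i(\{e'\})$. So Theorem~\ref{thm:fas} applies to that problem too. In particular, it has a polynomial-time $O(n^\gamma\log(2k))$-approximation for every fixed $\gamma>0$.

\section{Conclusion}

With individual clocks, the best ranking can be polynomially worse than the best lottery over rankings. It can nevertheless be approximated within a polylogarithmic factor, even for submodular clocks and waiting weights. This determines the quasi-polynomial-time approximability of single-machine scheduling with scenarios up to the exponent of the logarithm.

Two questions remain. The first is the correct exponent, since ours is far from the lower bound of \cite{MMS}. The second is whether a polylogarithmic ratio is possible in polynomial time for all $k$, which we have not shown. Belgi and Nutov \cite{BN} recently made the corresponding step for directed submodular orienteering, and it would be interesting to see whether their method extends to rankings.

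\end{document}
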